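# A descent method with the trust region property and optimal convergence factor at nondegenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Lu and Wei gave a conjugate gradient method whose directions stay in a fixed cone around the negative gradient. Its proved linear rate deteriorates with the condition number. We give a line search method whose directions stay within a prescribed angle $\Theta\in(0,\pi/2)$ of the negative gradient. If $\Theta>\pi/4$, it accepts arbitrary weak Wolfe–Powell steps with parameters $\delta,\sigma$, and we put $q=\max\{\sigma,1-2\delta\}$. For any $\Theta$, it accepts arbitrary strong Wolfe–Powell steps with $\sigma$ below a threshold depending only on $\Theta$, and we put $q=\sigma$. We prove the following. (i) The sufficient descent and trust region properties hold with constants depending only on $\Theta$. (ii) The gradients tend to zero if the objective is bounded below and has a Lipschitz gradient. (iii) If, moreover, an accumulation point has a continuous, positive definite Hessian nearby, the iterates converge with R-linear factor at most $q$. No choice of descent directions guarantees a smaller factor. (iv) For uniformly convex functions with bounded Lipschitz Hessian, a global iteration bound has the optimal leading term. The method uses no second derivatives, but it stores a dense matrix.

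*MSC:* 65K05

*Keywords:* Search direction; Wolfe–Powell line search; Angle condition; Convergence rate; Unconstrained optimization

## 1. Introduction

Consider the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots \tag{1.1}$$
for minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A step $\alpha_k>0$ satisfies the weak Wolfe–Powell (WWP) conditions if
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.2}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$
where $0<\delta<1/2$ and $\delta<\sigma<1$. We measure the error of the line search by
$$q_k=|g_{k+1}^Td_k|\,/\,|g_k^Td_k|.$$
The strong Wolfe–Powell (SWP) conditions are (1.2) and $q_k\le\sigma$.

Many conjugate gradient methods are designed to give sufficient descent independently of the line search (see [2]). The method of Yuan, Lu and Wei [1] has both the sufficient descent property and the trust region property,
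$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le c_1\|g_k\|, \tag{1.4}$$
with constants independent of $f$. Thus $d_k$ lies in a fixed cone around $-g_k$.

For every WWP line search, they prove that $g_k\to0$ when $f$ is bounded below and has a Lipschitz gradient [1, Theorem 3.1]. They also prove linear convergence when $f\in C^2$ and $mI\preceq\nabla^2f\preceq MI$ with $m>0$ [1, Theorem 3.2]. Their factor is $1-O(\kappa^{-2})$, where $\kappa=M/m$.

Later rates for related methods also depend on $\kappa$. A standard argument improves the factor to $1-c'/\kappa$ with $c'>0$, and this order is exact for arbitrary directions in a cone [4]. Linear rates for other conjugate gradient methods are given in [3,5]. The methods of Karimi and Vavasis [6] and of Nesterov et al. [7] reach $1-c'/\sqrt\kappa$ when $m$ is known, using their own step rules.

Quasi-Newton methods can do better. For uniformly convex functions with Lipschitz gradient and Hessian, Jin, Jiang and Mokhtari [8] show that BFGS with WWP steps eventually reduces the function gap at the rate $(1-2\delta(1-\sigma)/3)^k$. Convergence is superlinear if the unit step is tried first; see also [9]. For Newton's directions, the local factor $\max\{\sigma,1-2\delta\}$ is elementary.

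These directions do not satisfy (1.4) with constants independent of $f$, and BFGS can fail on nonconvex functions [10]. A fixed angle test restores global convergence, but it may reject the Newton direction on an ill-conditioned problem. This is a standard objection to such tests [11, Chapter 3], and one remedy is to vary the threshold [12].

Must a method satisfying (1.4) with fixed constants slow down as $\kappa$ grows, if it has no control over which Wolfe–Powell step is taken? We show that it need not. Fix $\Theta\in(0,\pi/2)$ and consider two cases.

* **Case W.** $\Theta>\pi/4$, the steps are arbitrary WWP steps, and $q=\max\{\sigma,1-2\delta\}$.
* **Case S.** $\Theta$ is arbitrary, the steps are arbitrary SWP steps with $\sigma<\bar q(\Theta)$, and $q=\sigma$. The number $\bar q(\Theta)>0$ is given in Section 2.

Our method has $\angle(d_k,-g_k)\le\Theta$ at every iteration and keeps the conclusions of [1, Theorem 3.1]. Under the hypotheses of [1, Theorem 3.2], and under weaker local ones, it satisfies
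$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\limsup_{k\to\infty}q_k\le q. \tag{1.5}$$
The factor $q$ depends on neither $f$ nor $n$. It is optimal even among methods with no angle restriction. For example, the experiments in [1] use $\delta=0.1$, $\sigma=0.9$ and a safeguard corresponding to $\sin\Theta=1-10^{-5}$. With these parameters, (1.5) gives the factor $0.9$ for every condition number. I am not aware of an earlier factor independent of $\kappa$ for a fixed cone and arbitrary Wolfe–Powell steps.

Two ingredients are borrowed. The first is the monotonicity of the spectral variance of the gradient under steepest descent, due to Akaike [13] (see also [14]). The second is Hessian estimation by regression. Regularized symmetric multisecant updates appear in [15], online learning of the Hessian in [16], and the regression estimates in Lemma 3.5 are of the type found in [17,18]. The new part is a rule that reproduces the effect of a Newton step using only directions in the cone. Earlier devices for breaking the steepest descent zigzag, such as [19], instead choose special steplengths.

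Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives worst-case examples, and Section 5 concludes.

## 2. Algorithm

In Case W, set
$$\phi=\tfrac12(\Theta+\tfrac\pi4),\qquad \gamma=\xi=\tfrac12(\phi-\tfrac\pi4),\qquad \bar q=\tfrac12(1+q).$$
In Case S, set
$$\phi=\Theta/2,\quad \gamma=\phi/8,\quad N=2\lceil\pi/\gamma\rceil,\quad \xi=\gamma^{9N+1},\quad \bar q=\bar q(\Theta)=\gamma^2\xi^2/4 .$$
In both cases, set
$$\hat q=\tfrac12(q+\bar q),\qquad \tau=\min\{\sin(\Theta-\phi),\ \tfrac12(\bar q-\hat q)\cos\phi\}.$$

We first describe the choice of directions for a quadratic model with Hessian $B\succ0$ and current gradient $h$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $P_i$ be the orthogonal projector onto $\operatorname{span}\{v_1,\dots,v_i\}$, with $P_0=0$, and let $Q_i=I-P_i$. Define
$$S_i(h)=\frac{P_ih}{\bar\lambda}+B^{-1}Q_ih,\qquad \bar\lambda=\frac{(P_ih)^TBP_ih}{\|P_ih\|^2}. \tag{2.1}$$
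Thus $-S_i(h)$ is a Cauchy step on the lower eigenspaces and a Newton step on the upper ones.

For a given $i$, let $A$ be the restriction of $B/\lambda_i$ to the range of $P_i$, so that $0\prec A\preceq I$. For a unit vector $u$ in this range, put
$$a(u)=u^TAu,\qquad b(u)=\|Au-a(u)u\|.$$
If $b(u)>0$, also put
$$u'=\frac{a(u)u-Au}{b(u)},\qquad \rho(u)=\operatorname{dist}\big(Au',\operatorname{span}\{u,u'\}\big).$$

**Direction rule.** The rule remembers a *stage* $i$ and a *phase*, initially $i=n$ and (a). Given $h\ne0$, it first updates the stage: while $\|Q_{i-1}h\|\le\sin\phi\,\|h\|$, it decreases $i$ by one and resets the phase to (a). It then executes the current phase.

(a) If $\|Q_ih\|>\xi|v_i^Th|$, output $p=S_i(h)$. Otherwise pass to (b).

(b) Let $j$ be the number of eigenvalues smaller than $(1-\gamma)\lambda_i$. If $\|P_jh\|\le\sin(\phi-4\gamma)\|h\|$, output $p=B^{-1}Q_jh$. Otherwise pass to (c).

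(c) Let $u=P_ih/\|P_ih\|$. If $\rho(u)>\xi$, output $p=S_i(h)$. Otherwise fix the plane $W=\operatorname{span}\{u,u'\}$, its orthogonal projector $P_W$, and $T=P_WA|_W$. Fix a unit eigenvector $w_1$ for the smaller eigenvalue of $T$, and pass to (d).

(d) Number the outputs of this phase by $l=0,1,2,\dots$, and let $z=P_Wh$. For even $l$, let $w=z/\|z\|$. For odd $l$, obtain $w$ by rotating $z/\|z\|$ in $W$ through the angle $\gamma$, away from the line $\mathbb Rw_1$. Output $p=(h^Tw/w^TBw)\,w$.

**Algorithm 1.** Every line search returns an arbitrary step allowed by the chosen case. The algorithm stops if a gradient vanishes.

Step 0: Choose $x_0$ and obtain $x_1$ by a line search along $d_0=-g_0$. Set $L_0=\|g_1-g_0\|/\|x_1-x_0\|$, $k=1$ and $\nu=1$. Let $\mathcal P$ be an empty list.

Step 1: Let $B$ minimize
$$4^{-\nu}\|B\|_F^2+\sum_{(s,y)\in\mathcal P}\|Bs-y\|^2\quad\text{subject to}\quad B=B^T\succeq2^{-\nu}L_0I. \tag{2.2}$$
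Set $k_0=k$ and $h_k=g_k$, and initialize the direction rule.

Step 2: Apply the rule to $h_k$ to obtain $p_k$, and set $d_k=-(g_k^Tp_k/\|p_k\|^2)\,p_k$. Obtain $x_{k+1}$ by a line search. Set $h_{k+1}=h_k+B(x_{k+1}-x_k)$ and $k:=k+1$.

Step 3: Go to Step 2 if
$$q_{k-1}\le\hat q\quad\text{and}\quad\max_{k_0\le l\le k}\|g_l-h_l\|<\tau\min_{k_0\le l\le k}\|h_l\|. \tag{2.3}$$

Step 4: Choose $l\in\{k_0+1,\dots,k\}$ maximizing $\|g_l-h_l\|$, and append to $\mathcal P$ the pair
$$(s,y)=\frac{(x_l-x_{k_0},\ g_l-g_{k_0})}{\|x_l-x_{k_0}\|}.$$
If $\mathcal P$ now has $3n\nu$ pairs, empty it and set $\nu:=\nu+1$. Go to Step 1.

**Remark.** (i) The iterations between two visits to Step 1 form a *cycle*. The cycles with the same $\nu$ form *epoch* $\nu$. Within a cycle, $h_l=g_{k_0}+B(x_l-x_{k_0})$ is the model gradient, and we write $e_l=g_l-h_l$.

(ii) Condition (1.3) gives $L_0>0$. Problem (2.2) is strongly convex, so $B$ is unique and positive definite.

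(iii) The directions use only the iterates and their gradients. No constant of $f$ is needed.

## 3. Properties and convergence analysis

We assume throughout that $g_k\neq0$ for all $k$. The letter $C$ denotes positive constants depending only on $\Theta,\delta,\sigma$. The first lemma concerns the model alone.

**Lemma 3.1.** *Suppose that the direction rule receives nonzero vectors $h_l$ related by $h_{l+1}=h_l-t_lBp_l$, where $|1-t_l|\le\bar q$. Then the rule is well defined, and the following hold.*

*(i) $\angle(p_l,h_l)\le\phi$ and $p_l^TBp_l=h_l^Tp_l$.*

*(ii) If $l\le l'$ and the outputs $p_l,p_{l'}$ both belong to phase (a), or both to phase (b), of the same stage, then*
$$\|h_{l'}\|\le K\|h_l\|\prod_{r=l}^{l'-1}|1-t_r|,\qquad K=\frac2{\xi\sin\phi}.$$

*(iii) Phases (c) and (d) produce at most $C$ outputs per stage.*

**Proof.** Write $h^+=h-tBp$. The identity in (i) follows directly from the formulas for $p$. Since $Q_0=I$, the stage never falls below $1$. Whenever a phase of stage $i$ is executed,
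$$\|Q_{i-1}h\|>\sin\phi\,\|h\|. \tag{3.1}$$

Suppose that $P_ih\ne0$ and $p=S_i(h)$. Then $\bar\lambda p=Eh$, where $E=P_i+\bar\lambda B^{-1}Q_i$ satisfies $P_i\preceq E\preceq I$. Hence $\|Eh\|^2\le h^TEh$ and $h^TEh\ge\|P_ih\|^2$. Also $(P_ih)^TP_ih^+=(1-t)\|P_ih\|^2$. Therefore
$$\cos\angle(p,h)\ge\frac{\|P_ih\|}{\|h\|},\qquad Q_ih^+=(1-t)Q_ih,\qquad\|P_ih^+\|\ge|1-t|\,\|P_ih\|. \tag{3.2}$$
In particular, such a step does not increase $\|Q_ih\|/\|P_ih\|$.

*Phase (a).* On entry to stage $i$ we have $\|Q_ih\|\le\tan\phi\,\|P_ih\|$. By (3.2), this inequality persists and gives (i). At each output, (3.1) and the test in (a) give
$$\sin\phi\,\|h\|<|v_i^Th|+\|Q_ih\|\le(2/\xi)\|Q_ih\|.$$
Each step multiplies $Q_ih$ by $1-t$, so (ii) follows.

*Phase (b).* Here $j<i$ and $Q_jh^+=(1-t)Q_jh$. Thus the entry condition $\|Q_ih\|\le\xi|v_i^Th|$ persists, and (3.1) gives (ii). Comparing eigencomponents and using $\xi\le\gamma$, we get
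$$\|(1-\gamma)\lambda_ip-Q_jh\|\le\gamma\|Q_jh\|+\|Q_ih\|\le2\gamma\|Q_jh\|.$$
So $\angle(p,Q_jh)\le\arcsin2\gamma\le4\gamma$. The test in (b) gives $\angle(Q_jh,h)\le\phi-4\gamma$, and (i) follows.

In Case W we have $\phi-4\gamma=\pi/2-\phi$. Failure of the test in (b) would give $\|Q_{i-1}h\|\le\|Q_jh\|<\sin\phi\,\|h\|$, contrary to (3.1). So phases (c) and (d) never occur in Case W. From now on we consider Case S, where $\phi=8\gamma<\pi/4$.

*Phase (c).* On entry, $\|P_jh\|>\sin(4\gamma)\|h\|$ and $\|Q_ih\|\le\xi|v_i^Th|$. With (3.1), the latter gives $|v_i^Th|\ge\sin(8\gamma)\|h\|/\sqrt2$. Thus $\|P_ju\|\ge2\gamma$ and $|v_i^Tu|\ge2\gamma$. The number $a(u)$ is at distance at least $\gamma/2$ either from $1$ or from $[0,1-\gamma]$. Hence $b(u)\ge\gamma^2$ on entry. By (3.2), the inequality $\|Q_ih\|\le\xi\|P_ih\|$ persists, which gives (i).

Since $b(u)=\min_{0\le a\le1}\|(A-aI)u\|$, the function $b$ is 1-Lipschitz on unit vectors and is at most $1/2$. The vectors $u,u'$ are orthonormal and $u^TAu'=-b(u)$, so
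$$b(u')^2=b(u)^2+\rho(u)^2.$$
At an output of (c) we therefore have $b(u')\ge b(u)+\xi^2$.

The next unit vector $u^+$ is a positive multiple of $(1-t)u+t\,b(u)u'/a(u)$. If $b(u)\ge\gamma^2$, then $t\ge1/2$ and $a(u)\le1$ give $\|u^+-u'\|\le2\bar q/\gamma^2=\xi^2/2$. Consequently $b(u^+)\ge b(u)+\xi^2/2$. So $b\ge\gamma^2$ persists, and the phase has at most $\xi^{-2}+1$ outputs.

*Phase (d).* Let $0<\theta_1\le\theta_2\le1$ be the eigenvalues of $T$. A unit vector $w\in W$ at angle $\psi\in[0,\pi/2]$ from $\mathbb Rw_1$ satisfies
$$\|Aw-Tw\|\le\xi,\qquad\|Tw-(w^TTw)w\|=(\theta_2-\theta_1)\sin\psi\cos\psi. \tag{3.3}$$
Let $\chi_l$ be the angle between $z$ and $\mathbb Rw_1$ at output $l$. Put $\psi_l=\chi_l$ for even $l$ and $\psi_l=\chi_l+\gamma$ for odd $l$.

Initially $z=P_ih$ and $Tu=Au$. So (3.3) and $b(u)\ge\gamma^2$ give
$$\theta_2-\theta_1\ge\gamma^2,\qquad\sin\chi_0\cos\chi_0\ge\gamma^2.$$
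Next, $(1-\theta_1)|v_i^Tw_1|=|v_i^T(Aw_1-Tw_1)|\le\xi$, whence $|v_i^Tw_1|\le\gamma$. If $\|h-z\|\le\gamma\|z\|$, it follows that
$$\|Q_{i-1}h\|\le\|h-z\|+|v_i^Tz|\le(2\gamma+\chi_l)\|h\|.$$
Since $\sin8\gamma\ge7\gamma$, (3.1) yields
$$\|h-z\|\le\gamma\|z\|\quad\Longrightarrow\quad\chi_l>5\gamma. \tag{3.4}$$

We prove by induction that, at each output $l\le N$,
$$\|h-z\|\le\gamma^{-9l}\xi\|z\|,\qquad
\begin{cases}\chi_l\le\chi_0-l\gamma/4,&l\text{ even},\\ \psi_l\le\pi/2-3\gamma,&l\text{ odd}.\end{cases} \tag{3.5}$$
This holds for $l=0$. Assume it holds up to $l$. Then (3.4) applies, and $5\gamma<\psi_l\le\max\{\chi_0,\pi/2-3\gamma\}$. Concavity of $\sin\psi\cos\psi$ on $[0,\pi/2]$ gives $\sin\psi_l\cos\psi_l\ge\gamma^2$. Also $w^TTw\ge(\theta_2-\theta_1)\sin^2\psi_l\ge\gamma^4$. The step is
$$h^+=h-t\frac{z^Tw}{w^TTw}Aw,\qquad z^+=z-t\frac{z^Tw}{w^TTw}Tw.$$
The vectors $z,w,Tw$ lie in this order in one quadrant of the eigenbasis of $T$. By (3.3),
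$$\|z^+\|\ge\|z\|\sin\angle(z,Tw)\ge\|z\|\sin\angle(w,Tw)\ge\gamma^4\|z\|.$$
Moreover $\|h^+-z^+\|\le\|h-z\|+2\gamma^{-4}\xi\|z\|$. As $\gamma<1/3$, the first inequality of (3.5) follows for $l+1$.

Finally, $|w^Tz^+|\le\bar q\|z\|\le\bar q\gamma^{-4}\|z^+\|\le(\gamma/8)\|z^+\|$. Hence
$$|\chi_{l+1}-(\pi/2-\psi_l)|\le\gamma/4 .$$
For even $l$, this gives $\psi_{l+1}\le\pi/2-\chi_l+5\gamma/4\le\pi/2-3\gamma$. For odd $l$, applying it at $l-1$ and $l$ gives $\chi_{l+1}\le\chi_{l-1}-\gamma/2$. This proves (3.5).

At $l=N$, (3.5) would give $\chi_N\le0$, contrary to (3.4). So there are at most $N$ outputs. Each satisfies $\angle(p,h)\le\angle(w,z)+\angle(z,h)\le2\gamma\le\phi$. □

**Lemma 3.2.** *Whatever steplengths are used after Step 0, Algorithm 1 satisfies $\angle(d_k,-g_k)\le\Theta$ and*
$$g_k^Td_k\le-\cos^2\Theta\,\|g_k\|^2,\qquad\|d_k\|\le\|g_k\|,\qquad\|d_k+g_k\|\le\sin\Theta\,\|g_k\|. \tag{3.6}$$
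*In each cycle, the vectors passed to the direction rule satisfy the hypothesis of Lemma 3.1.*

**Proof.** The case $k=0$ is clear. We use induction within a cycle. Whenever Step 2 is executed, $h_k\ne0$ and $\|e_k\|\le\tau\|h_k\|$, so $\angle(g_k,h_k)\le\Theta-\phi$. Lemma 3.1 gives $\angle(p_k,g_k)\le\Theta$. Since $d_k$ is the orthogonal projection of $-g_k$ onto $\mathbb Rp_k$, (3.6) follows.

Write $x_{k+1}=x_k-t_kp_k$. Then $h_{k+1}=h_k-t_kBp_k$ and $h_{k+1}^Tp_k=(1-t_k)h_k^Tp_k$. By definition, $|g_{k+1}^Tp_k|=q_k\,g_k^Tp_k$. If the cycle continues, then $q_k\le\hat q<1$, and (2.3) gives
$$|1-t_k|\le q_k+\frac{\|e_k\|+\|e_{k+1}\|}{\cos\phi\,\|h_k\|}\le\hat q+\frac{2\tau}{\cos\phi}\le\bar q. \tag{3.7}$$
This completes the induction. □

Global convergence needs only the assumption used in [1].

**Assumption 3.1.** The function $f$ is bounded below. Its gradient is $L$-Lipschitz on an open convex set containing $\{x:f(x)\le f_0\}$.

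**Theorem 3.1.** *In Case W or Case S, under Assumption 3.1, Algorithm 1 satisfies*
$$\cos^2\Theta\sum_{k\ge0}\|g_k\|^2\le\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}\le\frac{L(f_0-\inf f)}{\delta(1-\sigma)}.$$
*In particular, $g_k\to0$.*

**Proof.** This is Zoutendijk's argument [20]. By (1.3), $(1-\sigma)|g_k^Td_k|\le L\alpha_k\|d_k\|^2$. Insert this in (1.2), sum over $k$, and apply Lemma 3.2. □

The next three lemmas use a local assumption, which we verify when applying them.

**Assumption 3.2.** An open convex set $U$ contains a stationary point $x^*$ and all $x_k$ with $k\ge\bar k$. On $U$, the function $f$ is $C^2$ and $mI\preceq\nabla^2f\preceq MI$, where $m>0$.

Put $\kappa=M/m$ and $\Delta_k=f_k-f(x^*)$. For $x_k\in U$ we have the standard bounds
$$\frac m2\|x_k-x^*\|^2\le\Delta_k\le\frac{\|g_k\|^2}{2m}\le\kappa^2\Delta_k. \tag{3.8}$$

**Lemma 3.3.** *Let Assumption 3.2 hold and let $k\ge\bar k$. Then $q_k\le q+\omega_k/m$, where $\omega_k$ is the maximum of $\|\nabla^2f(x)-\nabla^2f(x_k)\|$ on the segment $[x_k,x_{k+1}]$.*

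**Proof.** Case S is immediate. In Case W, put $s=x_{k+1}-x_k$. Then
$$\Big|f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts\Big|=\Big|\int_0^1(\tfrac12-t)\,s^T\nabla^2f(x_k+ts)s\,dt\Big|\le\tfrac14\omega_k\|s\|^2.$$
With (1.2), this gives $g_{k+1}^Ts\le(1-2\delta)|g_k^Ts|+\frac12\omega_k\|s\|^2$. Uniform convexity and $f_{k+1}\le f_k$ give $\frac m2\|s\|^2\le|g_k^Ts|$. The required lower bound on $g_{k+1}^Ts$ is (1.3). □

For $k\ge1$, let iteration $k$ belong to the $J_k$-th cycle. We now show that the error contracts at the rate of the line search errors, apart from a bounded loss per cycle.

**Lemma 3.4.** *Let Assumption 3.2 hold, let $0<r<1$, and put $r_l=\max\{r,q_l\}$. There is a constant $C_r$, depending only on $r,\Theta,\delta,\sigma$, such that*
$$\Delta_k\le(2\kappa)^{C_rnJ_k}\,\Delta_{\bar k}\prod_{l=\bar k}^{k-1}r_l^2\qquad(k>\bar k).$$

**Proof.** Consider a run of consecutive iterations $k',\dots,k''$, with $k'\ge\bar k$, in a single phase (a) or (b) of one stage of one cycle. By (2.3), $\|e_l\|\le\tau\|h_{k''}\|$ for $k'\le l\le k''$. Lemma 3.1(ii) gives $\|h_{k''}\|\le K\bar q^{\,k''-l}\|h_l\|$. Since $2\tau/\cos\phi\le1$, the first inequality of (3.7) yields
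$$|1-t_l|\le q_l+K\bar q^{\,k''-l}\le r_l\big(1+K\bar q^{\,k''-l}/r\big)\qquad(k'\le l<k'').$$
Applying Lemma 3.1(ii) again, we get
$$\|h_{k''}\|\le K\exp\Big(\frac K{r(1-\bar q)}\Big)\|h_{k'}\|\prod_{l=k'}^{k''-1}r_l.$$
On the run, $\|g_l\|$ and $\|h_l\|$ agree within a factor of $2$. Using (3.8), $\Delta_{k''+1}\le\Delta_{k''}$ and $r_{k''}\ge r$, we obtain
$$\Delta_{k''+1}\le C_r'\kappa^2\Delta_{k'}\prod_{l=k'}^{k''}r_l^2,$$
where $C_r'$ depends only on $r,\Theta,\delta,\sigma$.

Each cycle has at most $n$ stages. By Lemma 3.1(iii), the iterations $\bar k,\dots,k-1$ split into at most $2nJ_k$ such runs and at most $CnJ_k$ other iterations. Each of the latter satisfies $\Delta_{l+1}\le\Delta_l\le r^{-2}r_l^2\Delta_l$. Multiplying these estimates proves the lemma. □

The next lemma shows that a late epoch gains much more than this loss.

**Lemma 3.5.** *Let Assumption 3.2 hold. Let a completed epoch $\nu$ lead from $x_{k'}$ to $x_{k''}$, with $k'\ge\bar k$. Suppose that $2^{-\nu}L_0\le m$ and that $q_k\le\hat q$ throughout the epoch. Suppose also that $\|\nabla^2f(x)-\nabla^2f(x_{k'})\|\le\omega$ on the convex hull of $x_{k'},\dots,x_{k''}$. Then, with $C_1=28/\tau$,*
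$$\Delta_{k''}\le\big[C_1(\omega/m+\kappa2^{-\nu})\big]^{2n\nu}\Delta_{k'}.$$

**Proof.** Consider a cycle of this epoch, leading from $x_{k_0}$ to $x_{k_1}$ and producing the pair $(s,y)$. It ends because the second test in (2.3) fails. So, with $\bar e=\max_l\|e_l\|$, some $l\in[k_0,k_1]$ has $\|h_l\|\le\bar e/\tau$, and hence $\|g_l\|\le2\bar e/\tau$.

Step 4 and (3.8) give $\bar e^{\,2}\le8\|y-Bs\|^2\Delta_{k_0}/m$. Therefore
$$\Delta_{k_1}\le\frac{\|g_l\|^2}{2m}\le\frac{16\|y-Bs\|^2}{\tau^2m^2}\,\Delta_{k_0}. \tag{3.9}$$

Number the pairs of the epoch as $(s_j,y_j)$, $0\le j<J=3n\nu$. Let $F_j$ be the objective in (2.2) formed with the first $j$ pairs, and let $B_j$ be its constrained minimizer. Put
$$G_j=4^{-\nu}I+\sum_{l<j}s_ls_l^T,\qquad\ell_j=s_j^TG_j^{-1}s_j .$$
For every feasible $B$, optimality of $B_j$ gives $F_j(B)-F_j(B_j)\ge\|(B-B_j)G_j^{1/2}\|_F^2$. By the Cauchy–Schwarz inequality,
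$$\|y_j-B_js_j\|^2\le\Big(\|y_j-Bs_j\|+\sqrt{\ell_j}\,\|(B-B_j)G_j^{1/2}\|_F\Big)^2\le(1+\ell_j)\big(F_{j+1}(B)-F_j(B_j)\big).$$
Take $B=B_{j+1}$ and sum over $j$. The matrix $H=\nabla^2f(x_{k'})$ is feasible and satisfies $\|y_j-Hs_j\|\le\omega$. Hence
$$\sum_{j<J}\frac{\|y_j-B_js_j\|^2}{1+\ell_j}\le F_J(H)\le n\nu Z,\qquad Z=3\omega^2+4^{-\nu}M^2. \tag{3.10}$$
The determinant lemma and the arithmetic–geometric mean inequality give
$$\prod_{j<J}(1+\ell_j)=\frac{\det G_J}{\det G_0}\le(1+3\nu4^\nu)^n\le16^{n\nu}.$$

So at most $n\nu$ indices have $1+\ell_j>16$, and at most $n\nu$ terms in (3.10) exceed $Z$. At least $n\nu$ cycles therefore have $\|y_j-B_js_j\|^2\le16Z$. Apply (3.9) to $n\nu$ of them, and use monotonicity of $f_k$ for all other cycles. Since $256Z\le28^2(\omega+2^{-\nu}M)^2$, the result follows. □

We can now prove the main result.

**Theorem 3.2.** *In Case W or Case S, let Assumption 3.1 hold. Suppose that the sequence generated by Algorithm 1 has an accumulation point $x^*$ near which $f$ is $C^2$, and that $\nabla^2f(x^*)\succ0$. Then $x_k\to x^*$ and*
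$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\limsup_{k\to\infty}q_k\le q .$$
*In particular, convergence is R-superlinear if $q_k\to0$. The hypotheses on $f$ and $x^*$ hold for every $x_0$ when $f$ is $C^2$ and uniformly convex.*

**Proof.** By Theorem 3.1, $x^*$ is stationary. Also $f_k$ decreases to $f(x^*)$. Choose an open ball $U$ around $x^*$ on which $mI\preceq\nabla^2f\preceq MI$ with $m>0$.

If $x_k\in U$, then (1.2), Lemma 3.2 and (3.8) give $\delta\cos\Theta\sqrt{2m\Delta_k}\,\|x_{k+1}-x_k\|\le\Delta_k-\Delta_{k+1}$. Hence
$$\|x_{k+1}-x_k\|\le\frac{C_2}{\sqrt m}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big),\qquad C_2=\frac{\sqrt2}{\delta\cos\Theta}. \tag{3.11}$$
Thus $x_k\in U$ implies $\|x_{k+1}-x^*\|\le C\sqrt{\Delta_k/m}$. Since $\Delta_k\to0$ and $U$ is visited infinitely often, all late iterates lie in $U$ and $x_k\to x^*$. So Assumption 3.2 holds, and Lemma 3.3 gives $\limsup q_k\le q<\hat q$.

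We claim that
$$J_k=o\big(\ln(1/\Delta_k)\big). \tag{3.12}$$
This is clear if there are finitely many cycles. Otherwise every epoch is completed, and Lemma 3.5 applies to all late epochs, with $\omega\to0$ as $\nu\to\infty$. A late epoch $\nu$ then increases $\ln(1/\Delta)$ by at least $n\nu a_\nu$, where $a_\nu\to\infty$. If iteration $k$ lies in epoch $\nu$, it follows that $\ln(1/\Delta_k)/\nu^2\to\infty$, whereas $J_k\le3n\nu^2$. This proves (3.12).

Fix $r$ with $\limsup q_k<r<1$, and enlarge $\bar k$ so that $q_k\le r$ for $k\ge\bar k$. Lemma 3.4 and (3.12) give
$$2k\ln(1/r)\le(1+o(1))\ln(1/\Delta_k).$$
By (3.8), $\limsup\|x_k-x^*\|^{1/k}\le r$. Now let $r$ decrease to $\limsup q_k$.

Finally, a $C^2$ uniformly convex function has compact convex level sets. It therefore satisfies Assumption 3.1, and the iterates have an accumulation point of the required kind. □

When the Hessian is Lipschitz, we can also bound the total number of iterations from any starting point.

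**Theorem 3.3.** *In Case W or Case S, suppose that $mI\preceq\nabla^2f\preceq MI$ on $\mathbb R^n$ with $m>0$, and that $\nabla^2f$ is $L_2$-Lipschitz. Put $D=L_2\sqrt{\Delta_0/m^3}$ and let $0<\varepsilon<1$. Every $k$ with $\Delta_k\ge\varepsilon\Delta_0$ satisfies*
$$k\le\frac{\ln(1/\varepsilon)}{2\ln(1/q)}+Cn^2\ln(2\kappa)\Big[D^2+\ln^2(2\kappa)+\ln^{2/3}(1/\varepsilon)\Big],$$
*where $C$ depends only on $\Theta,\delta,\sigma$.*

**Proof.** Assumption 3.2 holds with $\bar k=0$, and $L_0\le M$. Let $\Delta^{(\nu)}$ be the gap at the start of epoch $\nu$. Let $\Lambda_\nu$ be $L_2/m$ times the length of the path in that epoch. By (3.11),
$$\sum_{\nu'\ge\nu}\Lambda_{\nu'}\le C_2D\sqrt{\Delta^{(\nu)}/\Delta_0}. \tag{3.13}$$
Put $c_*=\min\{\hat q-q,\,1/(4C_1)\}$. For a completed epoch and $0<\eta\le1$, Lemmas 3.3 and 3.5 give
$$\max\{\Lambda_\nu,\kappa2^{-\nu}\}\le c_*\eta\quad\Longrightarrow\quad\Delta^{(\nu+1)}\le(\eta/2)^{2n\nu}\Delta^{(\nu)}. \tag{3.14}$$
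Choose a positive integer $\nu_0\le C(D+\ln(2\kappa))$ such that
$$c_*\nu_0\ge C_2D,\qquad c_*2^{\nu_0/2}\ge\max\{\kappa,2C_2D\}.$$
Then $\kappa2^{-\nu}\le c_*2^{-\nu/2}$ for all $\nu\ge\nu_0$.

Let iteration $k\ge1$ lie in epoch $\bar\nu$, and suppose first that $\bar\nu>2\nu_0$. By (3.13), some $\nu\in[\nu_0,2\nu_0]$ has $\Lambda_\nu\le c_*$. Whenever a completed epoch $\nu\ge\nu_0$ has this property, (3.14) with $\eta=1$ and (3.13) give
$$\Lambda_{\nu+1}\le C_2D\,2^{-\nu}\le c_*2^{-(\nu+1)/2}.$$
By induction, (3.14) applies with $\eta=2^{-\nu/2}$ for $2\nu_0<\nu<\bar\nu$. For these epochs, $\Delta^{(\nu+1)}\le2^{-\nu^2}\Delta^{(\nu)}$. Since $\Delta_k\ge\varepsilon\Delta_0$, we obtain
$$\bar\nu\le2\nu_0+1+\big(3\log_2(1/\varepsilon)\big)^{1/3}.$$
This bound is trivial if $\bar\nu\le2\nu_0$.

Apply Lemma 3.4 with $r=q$. Lemma 3.3 and (3.11) give $\prod_{l<k}r_l\le q^k\exp(C_2D/q)$. Therefore
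$$\varepsilon\le(2\kappa)^{CnJ_k}\,q^{2k}\exp(2C_2D/q).$$
Take logarithms and use $J_k\le3n\bar\nu^2$. □

For quadratics, $D=0$, so the whole bound is polylogarithmic in $\kappa$. This does not conflict with the familiar $\sqrt\kappa$ lower bound, which requires the dimension to be at least of the order of the number of iterations.

## 4. Worst-case examples

The first example shows that the factor in Theorem 3.2 and the leading term in Theorem 3.3 are optimal.

**Proposition 4.1.** *Let $f$ be any strictly convex quadratic. For every method of the form (1.1) with descent directions, there are admissible steps for which $\Delta_k\ge q^{2k}\Delta_0$ for all $k$. Here $q=\max\{\sigma,1-2\delta\}$ for WWP steps and $q=\sigma$ for SWP steps.*

**Proof.** Take $t$ times the exact step. The WWP conditions become $1-\sigma\le t\le2-2\delta$, and the SWP conditions also require $t\le1+\sigma$. In either case some admissible $t$ has $|1-t|=q$. The resulting decrease is $t(2-t)=1-q^2$ times that of the exact step, and the latter is at most $\Delta_k$. □

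The second example explains why Case S needs some restriction on the line search.

**Proposition 4.2.** *Let $\tan^2\Theta<\eta\le1-2\delta$, and let each step be $1+\eta$ times the exact step. These are WWP steps on quadratics, and SWP steps if $\eta\le\sigma$. Let $f(x)=\frac12x^T\operatorname{diag}(1/\kappa,1)x$ with $\kappa$ large. There is a starting point from which every method with $\angle(d_k,-g_k)\le\Theta$ has $\liminf\|x_k\|^{1/k}\ge1-O(1/\kappa)$.*

**Proof.** Put $c=\tan\Theta$. Up to scaling and signs, write the gradient as $(1,R)$, and suppose that $R>c$. The direction is a positive multiple of $-(u,1)$, where
$$\frac{1-cR}{R+c}\le u\le\frac{1+cR}{R-c}.$$
The next gradient is $(1-\alpha u/\kappa,\,R-\alpha)$, with $\alpha=(1+\eta)(u+R)/(1+u^2/\kappa)$. As $\kappa\to\infty$, the next ratio tends to $|\eta R+(1+\eta)u|$, uniformly for bounded $R$ and $u$. The arithmetic–geometric mean inequality gives
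$$\eta R+(1+\eta)u\ge R_*:=2\sqrt{\eta(1+\eta)(1+c^2)}-(1+2\eta)c,$$
and $R_*>c$ because $\eta>c^2$.

Fix $R_1\in(c,R_*)$. For $R\ge R_1$, $|u|$ is bounded by a constant $\bar u$. Choose $R_2>R_1$ with $\eta R_2+2\bar u<R_2$. For large $\kappa$, the interval $[R_1,R_2]$ is invariant. If the initial ratio lies in it, every step multiplies the first gradient component by a number within $O(1/\kappa)$ of $1$. □

## 5. Conclusions

The direction properties and the global convergence theorem of [1] are compatible with the best local rate that the line search permits. At a nondegenerate minimizer, the factor $1-O(\kappa^{-2})$ is replaced by $\max\{\sigma,1-2\delta\}$ for every WWP line search when $\Theta>\pi/4$. For any cone, the factor is at most $\sigma$ under SWP steps with $\sigma<\bar q(\Theta)$.

The gain is in the number of line searches. Algorithm 1 is not a two-term conjugate gradient method. It stores a dense matrix and a list of secant pairs, and each cycle requires the solution of (2.2) and an eigendecomposition. No numerical experiments are reported, and the threshold $\bar q(\Theta)$ is very small and has not been optimized. The best threshold and the existence of a low-memory method with the same factor are left open.

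## References

[1] G. Yuan, X. Lu, Z. Wei, A conjugate gradient method with descent direction for unconstrained optimization, J. Comput. Appl. Math. 233 (2009) 519–530.

[2] W.W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16 (2005) 170–192.

[3] A. Neumaier, M. Kimiaei, B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, Optimization Online, 2022.

[4] E. de Klerk, F. Glineur, A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199.

[5] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[6] S. Karimi, S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

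[7] Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, arXiv:1809.05895.

[8] Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, arXiv:2404.16731.

[9] Q. Jin, A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361.

[10] Y.H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[11] J. Nocedal, S.J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.

[12] D. di Serafino, G. Toraldo, M. Viola, Using gradient directions to get global convergence of Newton-type methods, arXiv:2004.00968.

[13] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

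[14] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, Numer. Math. 11 (1968) 57–76.

[15] D. Scieur, L. Liu, T. Pumir, N. Boumal, Generalization of quasi-Newton methods: application to robust symmetric multisecant updates, arXiv:2011.03358.

[16] R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, arXiv:2302.08580.

[17] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

[18] F. Zhdanov, Y. Kalnishkan, An identity for kernel ridge regression, Theoret. Comput. Sci. 473 (2013) 157–178.

[19] C.C. Gonzaga, R.M. Schneider, On the steepest descent algorithm for quadratic functions, Comput. Optim. Appl. 63 (2016) 523–542.

[20] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (Ed.), Integer and Nonlinear Programming, North-Holland, 1970, pp. 37–86.
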